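# Bayesian Partial Models Can Converge at No Computable Rate

Claude

*Autonomous unpublished manuscript*

## 1 Bayesian Prediction on Independent Data

Consider examples $(x_0,y_0),(x_1,y_1),\dots$ drawn independently from one distribution. The context $x_n$ lies in a finite set $\mathcal X$, and every context has positive probability. After seeing $x_n$ we must predict the label $y_n\in\{0,1\}$, whose true distribution is $\tau^*(\cdot\mid x_n)$. If we run Bayes' rule on a finite class containing $\tau^*$, with a positive prior $w$, we get two guarantees. The expected squared errors sum to at most $\ln(1/w(\tau^*))$, and the expected error decays exponentially in $n$.

Burgess and Cohen [1] extend the first guarantee to theories that predict only in some contexts. This paper shows that the second can then be lost entirely. We construct one finite class containing a correct partial theory. Under every positive prior that gives this theory small enough weight, the probability of a future large error on its domain decays more slowly than every computable rate.

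## 2 Partial Theories

A *partial theory* $\pi$ has a domain $A_\pi\subseteq\mathcal X$, on which it is *active* and gives a distribution $\pi(\cdot\mid x)$. It is *correct* if it agrees with $\tau^*$ on $A_\pi$. Let $\mathcal M$ be a finite class in which the set $S_x$ of theories active at $x$ is never empty. Starting from a positive prior $w_0=w$, the scheme of [1] predicts and updates by

$$P_n(y\mid x)=\frac{\sum_{\pi\in S_x}w_n(\pi)\,\pi(y\mid x)}{w_n(S_x)},\qquad 
w_{n+1}(\pi)=\begin{cases}w_n(\pi)\dfrac{\pi(y_n\mid x_n)}{P_n(y_n\mid x_n)}&\pi\in S_{x_n},\\[2mm] w_n(\pi)&\text{otherwise.}\end{cases}$$

To place this in their sequence model, interleave contexts and labels, and add one theory of arbitrarily small weight that is active exactly when a context is due.

For a correct theory $\pi^*$, define

$$\Delta_n=\mathbb 1[x_n\in A_{\pi^*}]\,\bigl|P_n(1\mid x_n)-\tau^*(1\mid x_n)\bigr|,\qquad \mathrm{Err}(w)=\mathbb E\sum_{n\ge0}\Delta_n^2 .$$

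Theorem 1 of [1] gives $\mathrm{Err}(w)\le\ln(1/w(\pi^*))$, so $\Delta_n\to0$ almost surely. Their Theorem 2 adds the assumption that correct theories cover every context. Under that assumption, the exponential rate survives.

**Proposition 1:** *If every context lies in the domain of a correct theory, then $\mathbb E|P_n(1\mid x_n)-\tau^*(1\mid x_n)|$ decays exponentially.*

*Proof.* Put

$$Z_n(x)=\prod_{i<n:\ x_i=x}\frac{P_i(y_i\mid x)}{\tau^*(y_i\mid x)},\qquad \Lambda_n(\pi)=\prod_{i<n:\ x_i\in A_\pi}\frac{\pi(y_i\mid x_i)}{\tau^*(y_i\mid x_i)}.$$

Then $w_n(\pi)=w(\pi)\Lambda_n(\pi)/\prod_{x\in A_\pi}Z_n(x)$, and $\mathbb EZ_n(x)\le1$. By independence and Cauchy–Schwarz, there is $c>0$ with $\mathbb E\sqrt{\Lambda_n(\pi)}\le e^{-cn}$ for all incorrect $\pi$.

Fix $\epsilon>0$. By Markov's inequality, outside an event of exponentially small probability, $Z_n(x)\le e^{\epsilon n}$ for all $x$ and $\Lambda_n(\pi)\le e^{-cn}$ for all incorrect $\pi$. Correct theories then have weight $\Omega(e^{-|\mathcal X|\epsilon n})$. Their weights are also at most 1 and their domains cover $\mathcal X$, so every $Z_n(x)$ is $\Omega(e^{-|\mathcal X|\epsilon n})$. Incorrect theories therefore have weight $O(e^{(|\mathcal X|^2\epsilon-c)n})$.

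The error is at most the total incorrect weight divided by the weight of one active correct theory. Taking $\epsilon$ small finishes the proof. ∎

## 3 Research Question

Without the covering assumption, can Theorem 1 of [1] be given a rate, at least for a finite class and independent data? Failing that, can an algorithm that knows the class, the prior and the true distribution tell when the bound is very loose? Both answers are no.

We construct a finite set of contexts with rational probabilities, a finite class $\mathcal M$ containing a correct theory $\pi^*$, and a constant $L_0$, for which the following two theorems hold. The label is always 0. Every prediction of every theory is either "certainly 0" or "a fair coin".

**Theorem 1:** *Let $w$ be any positive prior on $\mathcal M$ with $w(\pi^*)\le2^{-L_0}$. For every computable nonincreasing sequence of rationals $r(N)\to0$,*

$$\mathbb P\left(\Delta_n\ge\tfrac13\text{ for some }n\ge N\right)\ \ge\ r(N)\qquad\text{for all sufficiently large }N.$$

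*The same eventual lower bound holds for $\mathbb E\sum_{n\ge N}\Delta_n^2$. If $w$ is rational, then $\mathrm{Err}(w)$ is an uncomputable real number.*

**Theorem 2:** *Let $U$ be a computable function from positive rational priors on $\mathcal M$ to rationals, with $\mathrm{Err}(w)\le U(w)$ for all such $w$. For every integer $L\ge L_0$ and every $\epsilon>0$, there is such a prior with $w(\pi^*)=2^{-L}$ for which*

$$\mathrm{Err}(w)\le\epsilon\qquad\text{but}\qquad U(w)\ge\tfrac13\ln\frac1{w(\pi^*)}.$$

The update above is the Bayesian specialists algorithm of Freund, Schapire, Singer and Warmuth [2], who proved its cumulative log-loss bound; see also [3]. We know of no earlier lower bound on how fast its errors vanish for a fixed finite class and independent data.

The closest negative results concern other dynamics. Andrade, Frongillo and Piliouras [4] show that continuous-time replicator dynamics in games is Turing complete. Hirota [5] studies noncomputable basin probabilities for replicator dynamics and related updates. Gamarnik [6] embeds counter machines in constrained random walks. In those settings, the payoffs or transition probabilities depend on the current state by design. Here the data and the theories ignore the weights, and the only feedback is the normalisation over active theories.

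Three ideas in the construction are borrowed: computing with piecewise constant velocities [7], storing counters as powers in a piecewise linear map [8], and cycles whose phases lengthen geometrically [9].

## 4 Counterexample

The log-weights of the incorrect theories will run a counter machine. Some of these theories form a clock whose phases double in length, so that sampling noise becomes relatively smaller at every step. If the machine halts, a theory $a$ that had almost no weight recovers and causes errors on the domain of $\pi^*$.

**Contexts.** The *height* $u(\pi)$ of a theory is the base-2 logarithm of its current weight. The *share* of a theory, or a set of theories, in $S$ is its weight divided by that of $S$. Let

$$\varphi(s)=-\log_2(1-s/2),\qquad\psi(s)=\log_2(1+s)=1-\varphi(1-s).$$

Both are Lipschitz and increase from 0 to 1 on $[0,1]$. Also $s/2\le\varphi(s)\le s$.

We specify a context by a pair $(S,W)$ with $W\subset S$. The theories in $S$ are active. Those in $W$ predict a fair coin, and the rest predict 0. If $W$ has share $s$ in $S$, the mixture gives label 1 probability $s/2$, and the update is

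$$u(i)\ \leftarrow\ u(i)+\varphi(s)-\mathbb 1[i\in W]\qquad(i\in S).\tag{A}$$

In particular, one example changes each height by at most 1.

Each context has a positive rational *rate*. Its probability is $\kappa$ times its rate, where $1/\kappa$ is the sum of all rates. Each example lasts $\kappa$ units of *time*. The *drift* of a height is its conditional expected increment per unit time. It equals the sum over contexts of rate times increment.

A *rule* $(S,j,k)$, with $j\in S$ and $k\notin S$, has a rational rate $\alpha$ of either sign. It stands for two contexts, each of rate $|\alpha|$:

- if $\alpha>0$, the contexts $(S\cup\{k\},\{j\})$ and $(S,S\setminus\{j\})$;
- if $\alpha<0$, the contexts $(S\cup\{k\},(S\cup\{k\})\setminus\{j\})$ and $(S,\{j\})$.

A rule of rate 0 is omitted.

**Lemma 1:** *Let $s$ and $s'$ be the shares of $j$ in $S$ and in $S\cup\{k\}$. A rule of rate $\alpha>0$ contributes drift $\alpha\varphi(s')$ to $k$, and drift $\alpha(\varphi(s')-\psi(s))$ to every member of $S$. For $\alpha<0$, the same holds with $\varphi$ and $\psi$ exchanged.*

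*Proof.* Apply (A). For $\alpha>0$, the first context adds $\varphi(s')-\mathbb 1[i=j]$ to each $i\in S\cup\{k\}$. The second adds $\mathbb 1[i=j]-\psi(s)$ to each $i\in S$. For $\alpha<0$, the corresponding increments are $\mathbb 1[i=j]-\psi(s')$ and $\varphi(s)-\mathbb 1[i=j]$. In both cases the indicators cancel. ∎

So a rule contributes no drift to differences within $S$, and it moves $k$ at speed $\alpha$ while $j$ dominates $S\cup\{k\}$.

**The program.** A counter machine has states $1,\dots,Q$ and finitely many counters $z_i\in\{0,1,2,\dots\}$. In state $q$, its *situation* is

$$\rho=q+Q\sum_i2^{i-1}\mathbb 1[z_i=0]\ \in\{1,\dots,\Gamma\},$$

where $\Gamma$ is the largest possible value. The situation either is halting or determines the next state and changes $\delta_i\in\{-1,0,1\}$ to the counters.

Counter machines compute all partial computable functions $f_0,f_1,\dots$ [10]. We can therefore fix one machine that, on input $z=(z_1,z_2)$ in its first two counters, halts exactly when $f_{z_1}(z_2)$ is defined. By having it count down its output, we ensure that it then takes at least $f_{z_1}(z_2)$ steps. Write $|z|=z_1+z_2$ for the size of the input.

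We use real *registers* named $\mathrm{st}$, $\mathrm{sit}$ and $a$, and two more, $\mathrm{cnt}_i$ and $\mathrm{aux}_i$, for each counter. Take an integer $K\ge8(\Gamma+1)$ and a rational $\beta\in(1,2]$, and let $\zeta=(\beta-1)/4$. A vector $v$ of register values *encodes* the configuration $(q,(z_i))$ if

$$|Kv_{\rm st}-q|\le\tfrac14,\qquad|\beta^{z_i}v_{{\rm cnt}_i}-1|\le\zeta,\qquad|v_k|\le\tfrac14\ \text{ for all other registers }k.$$

The encoding is *exact* if all the left sides vanish. An *instruction* is an assignment

$$v_j\leftarrow v_j+\lambda\,(v_i-\xi)_+$$

with rational $\lambda,\xi$, a *source* $i\ne a$, and a *target* $j\neq i$.

**Lemma 2:** *There is a number $R$, independent of $K$ and $\beta$, and a list of $R$ instructions with the following properties. Let $F$ be the map that runs the list and then divides all registers by $K$.*

1. *If $v$ encodes a non-halting configuration, then $F(v)$ encodes the next one, with $\frac18$ in place of $\frac14$ and with every $\beta^{z_i}v_{{\rm cnt}_i}$ unchanged. The list leaves $v_a$ unchanged.*
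2. *If $v$ encodes a halting configuration, then the list increases $v_a$ by 2.*

*Proof.* On $[-B_0,B_0]$, a continuous piecewise linear function $\chi$ with rational data is a rational combination of the functions $(v-\xi)_+$, where $\xi$ ranges over its breakpoints, $-B_0$ and $-B_0-1$. All values below are bounded uniformly over encodings. So we may use assignments $v_j\leftarrow v_j+\chi(v_i)$, at a cost depending only on the number of breakpoints.

First add $q$ to $v_{\rm sit}$, using a function of $v_{\rm st}$ that is constant on each interval $[(q-\frac14)/K,(q+\frac14)/K]$. Then add $Q2^{i-1}\mathbb 1[z_i=0]$ for each $i$. This can be read from $v_{{\rm cnt}_i}$ because $(1+\zeta)/\beta<1-\zeta$. Now $|v_{\rm sit}-\rho|\le\frac14$, so any rational-valued function of $\rho$ can be added to any other register. Add the next state to $v_{\rm st}$ if $\rho$ is not halting, and add 2 to $v_a$ if it is.

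Next, for any fixed $\rho_0$, we can perform $v_j\leftarrow v_j+\lambda v_i\mathbb 1[\rho=\rho_0]$ between a counter register and its auxiliary register. Let $B_1$ bound $|v_i|$. Add $3B_1\mathbb 1[\rho\ne\rho_0]$ to $v_i$. Add $\chi(v_i)$ to $v_j$, where $\chi(v)=\lambda v$ on $[-B_1,B_1]$ and $\chi=0$ on $[2B_1,\infty)$. Then undo the first addition.

The four successive assignments

$$y\leftarrow y+x,\qquad x\leftarrow x+(\mu-1)y,\qquad y\leftarrow y-x/\mu,\qquad x\leftarrow x-\mu(\mu-1)y$$

send $(x,y)$ to $(\mu x,y/\mu)$. For each counter $i$ and each non-halting $\rho_0$, apply them to $(v_{{\rm cnt}_i},v_{{\rm aux}_i})$, conditionally on $\rho=\rho_0$, with $\mu=K\beta^{-\delta_i(\rho_0)}$.

After division by $K$, the register ${\rm cnt}_i$ has been multiplied by exactly $\beta^{-\delta_i}$. The other left sides in the encoding are at most $(\Gamma+1)/K\le\frac18$. The number of instructions is bounded in terms of the machine alone, and we pad the list with instructions having $\lambda=0$. ∎

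**Constants.** Put $m=2R+3$ and $K=2^m$, first enlarging $R$ so that $K\ge8(\Gamma+1)$. Let $\gamma=1/(4(2^{m-3}-1))$, and define a matrix $A$ on $\mathbb R^{m-2}$ by

$$(Ad)_1=d_{m-2},\qquad(Ad)_{i+1}=d_i+(1+2\gamma)d_{m-2}\quad(1\le i\le m-3).$$

The vector $d^*_i=1+2\gamma-(\frac12+2\gamma)2^{1-i}$ increases from $d_1^*=\frac12$ to $d^*_{m-2}=1$, and substitution gives $Ad^*=2d^*$. The matrix $A$ is nonnegative and irreducible, with a positive diagonal entry. By the Perron–Frobenius theorem, $\mathbb Rd^*$ has an invariant complement $V$ on which the spectral radius is below 2.

Choose $\theta\in(\frac12,1)$ and a norm on $V$ with $\|A|_V\|<2^\theta$. Choose a rational $\beta\in(1,2]$ with

$$\beta<K^{1-\theta}.\tag{B}$$

This fixes the instructions. Choose an integer $B\ge4$ such that $B-1$ bounds every $|\xi|$ and every absolute register value reached by running the list from an encoding.

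**The class.** The class $\mathcal M$ consists of:

- the theory $\pi^*$;
- a *clock* $\mathcal C=\{c_0,\dots,c_{m-1}\}$, indexed modulo $m$;
- one theory for each register;
- one *probe* $\mathrm{pr}_h$ for each instruction $h=1,\dots,R$.

Registers and probes are called *workers*.

Let $t_b=2^{b+1}-2$ for $0\le b\le m$. Each worker $k$ has a continuous *schedule* $\sigma_k$, linear on each $[t_b,t_{b+1}]$ and constant after $t_m$. Its *rest value* is $-10B$ for a register and $-6B$ for a probe. The schedule takes its rest value at every $t_b$, with three exceptions:

- If instruction $h$ has target $j$ and threshold $\xi$, then $\sigma_{{\rm pr}_h}(t_{2h-1})=-10B+\xi$ and $\sigma_j(t_{2h-1})=-20B$.
- $\sigma_a(t_{2R+1})=-1$.
- $\sigma_k(t_m)=K\sigma_k(0)$ for every worker $k$.

The full list of contexts is as follows.

1. **Clock rules.** For $j\ne k$, the rule $(\mathcal C\setminus\{c_k\},c_j,c_k)$. Its rate is 1 if $j=k-1$, 0 if $j=k+1$, and $-\gamma$ otherwise.
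2. **Drive rules.** For each worker $k$ and $0\le b<m$, the rule $(\mathcal C,c_b,k)$. Its rate is $1+\mathbb 1[k=a]$ plus the slope of $\sigma_k$ on $[t_b,t_{b+1}]$.
3. **Write rules.** For instruction $h$, with data $i,j,\lambda,\xi$, the rule $(\{i,{\rm pr}_h\},i,j)$. Its rate is $\lambda(4B-\xi)/(t_{2h}-t_{2h-2})$.
4. **Loading contexts.** The context $(\mathcal C\cup\{k\},\{k\})$ for each worker $k$, and $(\mathcal C,\{c\})$ for each $c\in\mathcal C$, all of rate 1.
5. **The test context.** The context $(\{a,\pi^*\},\{a\})$, of rate 1.

The theory $\pi^*$ is active only in the test context, where it predicts 0. It is therefore correct, and its height never falls. The error in that context is half the share of $a$ in $\{a,\pi^*\}$.

## 5 Analysis of the Counterexample

Fix a real $L\ge3$ and an input $z$, and set

$$M_0=M_*K^{|z|},\qquad\eta_l=(2^lM_0)^\theta.$$

Here $M_*$ is a large integer. It may depend on $L$ but not on $z$, and we require $\eta_0\ge L$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the construction of Section 4.

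Let $v$ be the exact encoding of the initial configuration, with $v_k=0$ for probes. The *ideal heights* are:

- $0$ for $c_0$ and $c_{-1}$;
- $-M_0d_i^*$ for $c_{-1-i}$, where $1\le i\le m-2$;
- $M_0(\sigma_k(0)+v_k)$ for each worker $k$.

A *start for $z$* is a weight vector in which $u(\pi^*)=-L$ and every other height is within $\eta_0$ of its ideal. Lemmas 3–5 concern the process run from such a start.

Let $\mathcal G$ be the event that, at every time $t$, the total change in every height is within $(M_0+t)^\theta$ of its accumulated drift. The difference between the two is a martingale with increments bounded by 2. The Azuma–Hoeffding inequality gives

$$\mathbb P(\mathcal G^c)\le2|\mathcal M|\sum_{n\ge1}\exp\!\left(-\kappa(M_0+\kappa n)^{2\theta-1}/8\right).$$

This tends to 0 as $M_*\to\infty$, and we assume it is at most $0.01$.

When working at a scale $M$ of order $2^lM_0$, with $\eta=\eta_l$, call a quantity *negligible* if it is $O(2^{-\eta})$. By Lemma 1, up to negligible terms:

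- A rule does nothing if $j$ is at least $\eta$ below another member of $S$. We say it is *off*.
- A rule moves only $k$, with drift $\alpha$, if $j$ is at least $\eta$ above the rest of $S\cup\{k\}$. We say it is *on*.

Drifts are bounded. So on $\mathcal G$, within time $O(M)$ of the start, we know the change in a height to within $O(\eta)$ once we know its drift, up to negligible terms, outside a set of times of length $O(\eta)$.

Let $T_0=0$, and let $T_{l+1}$ be the first time after $T_l$ at which $u(c_{l+1})\ge u(c_l)$. *Phase $l$* runs from $T_l$ to $T_{l+1}$.

**Lemma 3:** *On $\mathcal G$, there are numbers $M_l=2^l(M_0+O(\eta_0))$ with $M_{l+1}=2M_l+O(\eta_l)$, such that phase $l$ lasts $2M_l+O(\eta_l)$. At distance $t$ from the nearer end of this phase, $c_l$ is at least $t-O(\eta_l)$ above every other clock theory.*

*Proof.* Items 2–5 together give all clock theories the same drift. By Lemma 1, each clock rule contributes another common drift, plus $\alpha\psi(s)$ or $\alpha\varphi(s)$ to $c_k$ alone. We subtract all the common drift, which does not affect differences of heights.

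Then, up to negligible terms, $c_k$ has drift $1$, $0$ or $-\gamma$ according as the highest of the *other* clock theories is $c_{k-1}$, $c_{k+1}$ or neither. This holds whenever that theory leads the rest of $\mathcal C\setminus\{c_k\}$ by $\eta_l$.

Write $M=2^lM_0$ and $\eta=\eta_l$. At time $T_l$, define the depths $d_i=u(c_l)-u(c_{l-1-i})$ for $1\le i\le m-2$. Assume inductively that at this time

$$T_l\le5M,\qquad|u(c_l)-u(c_{l-1})|\le2\eta,\qquad M/4\le d_i\le2M.\tag{C}$$

This holds for $l=0$. Let $p=d_{m-2}$, which is the depth of $c_{l+1}$. Measure time from $T_l$, and heights from the height of $c_l$ at $T_l$. We claim that throughout the phase the heights are within $O(\eta)$ of the paths

$$c_l:\ \min(t,p),\qquad c_{l-1}:\ 0,\qquad c_{l+1}:\ t-p,\qquad c_{l-1-i}:\ -d_i-\gamma t\quad(1\le i\le m-3).$$

Follow the process until the phase ends or some height first deviates from its path by $M/100$. This takes time $O(M)$. Until then, the theories in the last group are $\Omega(M)$ below both $c_l$ and $c_{l-1}$, so their shares are negligible in every set $\mathcal C\setminus\{c_k\}$. There are three stages.

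- For $t\le p/2$, the theory $c_{l+1}$ is $\Omega(M)$ below $c_l$ and $c_{l-1}$. These two therefore have drifts 1 and 0, whatever their order, and their gap is $t+O(\eta)$. After time $O(\eta)$, the theory $c_l$ leads by $\eta$, and all other drifts match the paths.
- For $p/2\le t\le3p/2$, the theory $c_l$ leads by $\Omega(M)$, so all drifts except possibly its own match the paths. Hence $u(c_{l+1})-u(c_{l-1})=t-p+O(\eta)$. The drift of $c_l$ then also matches, except when $|t-p|=O(\eta)$.
- For $t\ge3p/2$, the theory $c_{l-1}$ is $\Omega(M)$ below $c_l$ and $c_{l+1}$. These two have drifts 0 and 1, and their gap is $2p-t+O(\eta)$. This stage therefore ends by time $2p+O(\eta)$, and all other drifts match the paths until time $2p-O(\eta)$.

The deviation is thus $O(\eta)$ and cannot reach $M/100$. This proves the claim, and with it the assertion about the lead of $c_l$.

The phase lasts $2p+O(\eta)$ and ends with $|u(c_{l+1})-u(c_l)|\le2$. Evaluating the paths at $t=2p$ shows that the next depth vector is $Ad+O(\eta)$. The constants so far rely only on (C).

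Decompose the depth vector at $T_l$ as $\hat M_ld^*+e_l$ with $e_l\in V$. Then $\hat M_0=M_0+O(\eta_0)$ and $\|e_0\|=O(\eta_0)$, and

$$\hat M_{l+1}=2\hat M_l+O(\eta_l),\qquad\|e_{l+1}\|\le\|A|_V\|\,\|e_l\|+O(\eta_l).$$

Since $\eta_{l+1}=2^\theta\eta_l$ and $\|A|_V\|<2^\theta<2$, summing geometric series gives $\hat M_l=2^l(M_0+O(\eta_0))$ and $\|e_l\|=O(\eta_l)$, uniformly in $l$. For large $M_*$ this renews (C). Take $M_l=\hat M_l$ for $l\ge1$, and note that $p=M_l+O(\eta_l)$. ∎

*Round $\nu$* consists of phases $\nu m,\dots,\nu m+m-1$. During it, write $M=M_{\nu m}$ and $\eta=\eta_{\nu m}$. The *alarm* is the first time at which $u(a)\ge-2\eta$, with $\eta$ taken from the current round.

**Lemma 4:** *On $\mathcal G$, the total rise of $u(\pi^*)$ before the alarm is at most a quantity that tends to 0 as $M_*\to\infty$, uniformly in $z$. If the machine does not halt, there is no alarm. If it halts after $\nu$ steps, the alarm occurs in round $\nu$, and at that moment:*

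1. *every theory except $c_{2R}$, $a$ and $\pi^*$ has height $-\Omega(M)$;*
2. *every probe is $\Omega(M)$ above the source of its instruction;*
3. *$u(\pi^*)\le1-L$ and $-2\eta\le u(a)\le1-2\eta$.*

*Proof.* Before the alarm, the share of $a$ in the test context is at most $2^{L-2\eta}\le2^{-\eta}$. By (A) and Lemma 3, $u(\pi^*)$ rises by $O(M2^{-\eta})$ per round. Summing over rounds proves the first assertion. In particular, $\pi^*$ has weight at most $2^{1-L}\le\frac14$ up to the alarm.

Consider a round that begins at time $T$, and let $\varepsilon_\nu=(K^\nu M_0)^{\theta-1}$, which has the order of $\eta/M$. Define the *value* of worker $k$ at time $t$ as

$$v_k=u(k)/M-\sigma_k\bigl((t-T)/M\bigr).$$

We show by induction that round $\nu$ begins with values that encode the configuration after $\nu$ steps. We work up to the alarm, or up to the first time that some $|v_k|$ exceeds $B$. We will see that the latter never comes first.

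*Workers follow their schedules.* All workers have negligible weight, so the clock has weight at least $\frac12$. By Lemma 3, phase $b$ of the round starts at $T+Mt_b+O(\eta)$. During that phase, except for time $O(\eta)$, the drive rules with $j=c_b$ are on and the other drive rules are off.

The loading and test contexts give worker $k$ drift $-1-\mathbb 1[k=a]$, up to negligible terms. Together with the drive rule, this makes its drift equal to the slope of its schedule. So apart from the write rules, each value changes by only $O(\varepsilon_\nu)$ during the round.

*Write rules execute instructions.* Consider instruction $h$, with data $i,j,\lambda,\xi$. Call the times with $(t-T)/M\in[t_{2h-2},t_{2h}]$ its *window*. Outside the window, $\sigma_{{\rm pr}_h}-\sigma_i\ge4B$, so the probe is at least $2BM$ above the source and the rule is off.

Inside the window all other write rules are off, and rule $h$ contributes no drift to $u(i)-u({\rm pr}_h)$. Hence $v_i-v_{{\rm pr}_h}$ is constant there, up to $O(\varepsilon_\nu)$. Meanwhile $\sigma_{{\rm pr}_h}-\sigma_i$ falls linearly from $4B$ to $\xi$ and returns linearly. It follows that $u(i)-u({\rm pr}_h)$ lies in $[-\eta,\eta]$ for time $O(\eta)$, and exceeds $\eta$ for time

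$$M(t_{2h}-t_{2h-2})\,\frac{(v_i-v_{{\rm pr}_h}-\xi)_+}{4B-\xi}+O(\eta).$$

When this difference is below $-\eta$, the rule is off. When it exceeds $\eta$, the probe's schedule is at least $2B$ below rest, which is at least $\frac25$ of its full descent. The target's schedule is then at least $4B$ below rest. So the target is at least $2BM$ below the source, and the rule is on.

Multiplying the displayed time by the rate of the rule, we find that the window performs

$$v_j\leftarrow v_j+\lambda(v_i-v_{{\rm pr}_h}-\xi)_++O(\varepsilon_\nu).\tag{D}$$

It changes all other values by $O(\varepsilon_\nu)$. At intermediate times, $v_j$ is within $O(\varepsilon_\nu)$ of the interval between its old value and the value in (D). These constants rely only on Lemma 3 and the bound $|v_k|\le B$.

*Errors stay small.* The next round has scale $KM+O(\eta)$, and $\sigma_k(t_m)=K\sigma_k(0)$. Passing to it therefore replaces each value $v_k$ by $v_k/K+O(\varepsilon_\nu)$.

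Probes are never targets, so over a whole round their values obey $v\mapsto v/K+O(\varepsilon_\nu)$. Since $\varepsilon_{\nu+1}/\varepsilon_\nu=K^{\theta-1}>1/K$, probe values are $O(\varepsilon_\nu)$, uniformly in $\nu$. Thus (D) is instruction $h$ up to an error $O(\varepsilon_\nu)$.

Instructions are Lipschitz, so the register values follow the exact run of the list to within $O(\varepsilon_\nu)$. In particular, no $|v_k|$ reaches $B$, and a completed round maps the register values $v$ to $F(v)+O(\varepsilon_\nu)$.

By Lemma 2, the tolerances $\frac14$ in the encoding are restored. After round $\nu$, every counter is at most $|z|+\nu+1$. The accumulated error in $\beta^{z_i}v_{{\rm cnt}_i}$, including the initial error, is therefore

$$O\Bigl(\sum_{\nu\ge0}\beta^{|z|+\nu+1}\varepsilon_\nu\Bigr)\underset{(1)}{=}O\Bigl(M_*^{\theta-1}\sum_{\nu\ge0}(\beta K^{\theta-1})^{|z|+\nu}\Bigr)\underset{(2)}{=}O(M_*^{\theta-1}).$$

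Here (1) substitutes $M_0=M_*K^{|z|}$, and (2) uses (B). For large $M_*$ this is below $\zeta$, so the encoding is preserved.

*The alarm.* During the instruction windows, $u(a)\le-9BM$. In a non-halting round we afterwards have $|v_a|\le\frac12$ and $\sigma_a\le-1$, so $u(a)\le-M/2$. There is no alarm, and the induction continues.

In a halting round, the windows leave $v_a$ within $\frac14+O(\varepsilon_\nu)$ of 2. Then $\sigma_a$ rises linearly from $-10B$ to $-1$ on $[t_{2R},t_{2R+1}]$. So the alarm occurs in phase $2R$ of the round, at distance $\Omega(M)$ from both ends. Property 1 follows from Lemma 3 and the schedules. Property 2 holds because the alarm is outside all windows. Property 3 follows from the first paragraph and the bound of 1 on increments. ∎

**Lemma 5:** *There is a constant $L_0$ such that the following holds for $L\ge L_0$ and $M_*$ large enough. If the machine halts after $\nu$ steps, then with probability at least $0.98$ there are at least $0.98L$ indices $n\ge\nu$ with $\Delta_n\ge0.499$.*

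*Proof.* Consider the event that the alarm occurs in round $\nu$ with the three properties of Lemma 4. It is determined at the alarm, and it contains $\mathcal G$. Condition on any history up to the alarm in this event. Later contexts are still independent, and at least $\nu$ examples have passed. Below, examples are counted from the alarm, and $o(1)$ denotes a quantity made small by taking $L$ large and then $M_*$ large.

Let $H=\lceil\sqrt{M\eta}\rceil$ and $J=\lceil\sqrt L\rceil$, and put $D=u(a)-u(\pi^*)$. Each example changes $D$ by at most 1, and initially $-2\eta\le D<0$. Since $H/M$ is small, properties 1 and 2 persist for $2H$ examples.

Let $\varsigma>0$ be the slope of $\sigma_a$ on $[t_{2R},t_{2R+1}]$. During these $2H$ examples, suppose that $a$ and $\pi^*$ both have weight at most a small constant $\delta$. The contributions to the drift of $D$ are then:

- $\varsigma+2-O(\delta)$ from the drive rule $(\mathcal C,c_{2R},a)$;
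- at least $-1$ from the loading context of $a$;
- exactly $-1$ from the test context.

All other contributions are negligible. Fix $\delta$ so that the total is at least $\varsigma/2$, and set $g=\kappa\varsigma/2$. For large $L$ we have $2^{2J-0.005L}\le\delta$. So during these examples,

$$D\le2J\ \text{ and }\ u(\pi^*)\le-0.005L\quad\Longrightarrow\quad\mathbb E[\text{next increment of }D\mid\text{past}]\ge g.\tag{E}$$

Stop at the first count $n_1$ at which $D\ge2J$, or $u(\pi^*)>-0.005L$, or $n_1=H$. Optional stopping gives $g\,\mathbb En_1\le2J+1+2\eta$, so $\mathbb P(n_1=H)=o(1)$.

To bound the rise of $u(\pi^*)$, use the convex function $\Phi(D)=\log_2(1+2^D)$. Its derivative is the share $s$ of $a$ in the test context. By convexity and (E), each example before $n_1$ increases $\Phi$ by at least $gs$ in expectation. It raises $u(\pi^*)$ by at most $\varphi(s)\le s$. The expected rise of $u(\pi^*)$ up to $n_1$ is therefore at most $(2J+2)/g=O(\sqrt L)$. By Markov's inequality, with probability $1-o(1)$ we stop with

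$$n_1<H,\qquad u(\pi^*)\le-0.995L,\qquad D\ge2J.$$

Now consider the next $n_2=\lceil0.985L/\kappa\rceil$ examples; for large $M_*$ we have $n_2\le H$. By the law of large numbers, with probability $1-o(1)$ they contain between $0.98L$ and $0.99L$ test contexts. In that case $u(\pi^*)\le-0.005L$ throughout.

Suppose also that $D$ falls below $J$ during these examples. Then it falls by at least $J-1$ over some stretch of $k$ examples to all of which (E) applies. Its martingale part falls by at least $J-1+gk$ over that stretch. For a fixed stretch, Azuma–Hoeffding bounds the probability of this by

$$\exp\bigl(-(J-1+gk)^2/(8k)\bigr)\le\exp\bigl(-g(J-1)/2\bigr).$$

There are at most $n_2^2=O(L^2)$ stretches, so the total probability is $o(1)$.

Thus, with conditional probability at least $0.99$, at least $0.98L$ test contexts occur with $D\ge J$. Each has error at least $\frac12(1-2^{-J})\ge0.499$. Finally, $0.99^2>0.98$. ∎

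**Proof of Theorem 1.** Fix the prior $w$, and define $L$ by $w(\pi^*)=2^{-L}$. We first show that chance alone can supply any input $z$.

For each worker $k$ in turn, suppose that its loading context occurs as many times as the absolute value of its ideal height, rounded down. Each occurrence halves the ratio of its weight to the clock's weight, and the clock's weight stays between $w(\mathcal C)$ and 1. Then suppose the same for the loading context of each clock theory. Each such occurrence lowers that theory by exactly 1 relative to the rest of the clock.

After this sequence, $u(\pi^*)$ is unchanged, and every other height is within a constant of its ideal. The constant depends on $w$ but not on $z$ or $M_*$. For large $M_*$ we have therefore reached a start for $z$. The sequence has length $O(M_*K^{|z|})$, and each of its contexts has probability $\kappa$.

Let $G(N)$ be the probability in the theorem. By Lemma 5, there is an integer $C$ such that, with $\omega(k)=2^{-CK^k}$,

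$$G\bigl(f_{z_1}(z_2)\bigr)\ge\omega(z_1+z_2)\qquad\text{whenever }f_{z_1}(z_2)\text{ is defined.}\tag{F}$$

Given $r$, let $f(k)$ be the least $N\ge k$ with $r(N)\le\omega(2k+2)$. This function is total, computable, nondecreasing and unbounded, so $f=f_e$ for some $e$. For every large $N$, there is $k>e$ with $f(k-1)\le N<f(k)$. Then

$$G(N)\underset{(1)}{\ge}G(f(k))\underset{(2)}{\ge}\omega(e+k)\underset{(3)}{\ge}\omega(2k)\underset{(4)}{\ge}r(f(k-1))\underset{(5)}{\ge}r(N).$$

Steps (1), (3) and (5) hold because $G$, $\omega$ and $r$ are nonincreasing. Step (2) is (F), and (4) is the definition of $f$.

The tail $\mathbb E\sum_{n\ge N}\Delta_n^2$ is at least $G(N)/9$. Applying the result to $9r$ gives the second assertion.

If $w$ is rational, the partial sums of $\mathrm{Err}(w)$ are computable rationals. Were $\mathrm{Err}(w)$ computable, we could compute a nonincreasing sequence of rationals that tends to 0 and lies strictly above the tails. This would contradict the second assertion. ∎

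**Proof of Theorem 2.** For each input $z$, define a rational prior $w^z$ as follows. Give $\pi^*$ weight $2^{-L}$, and divide the remaining weight in proportion to $2^{\lfloor\text{ideal height}\rfloor}$. For a fixed large $M_*$, this prior is a start for $z$ and is computable from $z$.

If the machine halts on $z$, Lemma 5 gives

$$\mathrm{Err}(w^z)\ge0.98\cdot0.98L\cdot0.499^2\ge0.239L.$$

Suppose it does not halt. A test context in which $a$ has share $s$ produces squared error $s^2/4\le\varphi(s)$. So $\sum_n\Delta_n^2$ is at most the total rise of $u(\pi^*)$. That rise is always at most $L$. On $\mathcal G$, it is at most $\epsilon/2$ for large $M_*$, by Lemma 4. Choosing $M_*$ so that also $L\,\mathbb P(\mathcal G^c)\le\epsilon/2$, we get $\mathrm{Err}(w^z)\le\epsilon$ for every non-halting $z$.

We have $U(w^z)\ge0.239L$ on all halting inputs. If this inequality failed on all non-halting inputs, it would decide the halting problem. So some non-halting input has

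$$U(w^z)\ge0.239L>\tfrac13L\ln2,$$

and its prior is the one required. ∎

**Tightness of Theorems 1 and 2:** By Proposition 1, no finite class satisfying the covering assumption can behave as in Theorem 1. The constant $\frac13$ in Theorem 2 cannot be raised above $\frac12$, because keeping the factor 2 in Pinsker's inequality in the proof of [1] gives $\mathrm{Err}(w)\le\frac12\ln(1/w(\pi^*))$.

Both theorems concern this particular update rule, and the class that witnesses them is very large. The data themselves are easy to predict: a separate Bayesian mixture in each context would converge exponentially on the domain of $\pi^*$. The delay comes from the weight that incorrect theories exchange while $\pi^*$ is inactive.
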